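# Necessary and Sufficient Conditions for Feedback Control with Given Output Restrictions: Linear Plants and Plants with Output Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change of coordinates of Furtat (2019) keeps an output between given time-varying bounds, provided that some control law makes the state and the transformed output bounded. We determine when such a law exists. The plant is known, linear, stabilizable and detectable, and its restricted output is measured. The restrictions are bounded, uniformly continuous and of positive minimal width. For any bounded set of initial states and disturbances, existence is equivalent to a family of integral inequalities, whatever the zeros, the relative degree and the numbers of inputs and outputs. Three further results concern plants without imaginary zeros. For right invertible plants with one unstable zero, the criterion and the law are explicit. For disturbances with unknown bound, the criterion reduces to two orthogonality conditions and an open-loop inequality. For right invertible plants with a known output nonlinearity, a similar criterion characterizes solvability with a positive disturbance margin.

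## 1. Introduction

Many control problems require the output to stay between given bounds during the whole transient. The designer then needs to know whether any feedback can meet the chosen bounds.

Such bounds are enforced by switching adaptive control (Miller and Davison, 1991), funnel control (Ilchmann et al., 2002; Berger et al., 2021) and prescribed performance control (Bechlioulis and Rovithakis, 2008). Recent designs handle any relative degree without output derivatives (Lanza, 2022; Schaa and Berger, 2026). These methods need little knowledge of the plant. However, they exclude unstable internal dynamics.

The paper Furtat (2019) replaces the output by an unrestricted variable $\varepsilon$. Its Theorem 1 states that the restrictions hold if there is a control law under which the state and $\varepsilon$ are bounded. Such laws are proposed under a minimum phase condition, under a matrix inequality, or by inverting the plant numerator. However, the theorem does not say when its hypothesis can be met.

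The paper Berger (2020) extends funnel control to linear non-minimum phase plants. It assumes that the disturbance does not act on the unstable internal dynamics, and leaves other disturbances open. Saberi et al. (2002) and Stoorvogel et al. (2004) describe the admissible initial states through the zero dynamics, but for constant restrictions and without disturbances. Yoon et al. (2026) give exact feasibility conditions for a particular barrier-function governor, for minimum phase plants with measured state. Bertsekas and Rhodes (1971) and Shamma and Tu (1999) allow both disturbances and incomplete measurements. They work in discrete time, with recursions over sets of possible states.

Here we characterize the hypothesis of Theorem 1 of Furtat (2019) for stabilizable and detectable linear plants, over all causal control laws. Unstable zeros, unmatched disturbances, output feedback, time-varying restrictions and more outputs than inputs may all occur together. Differently from funnel control, the plant model must be known. The general nonlinear plant $\dot x=F(x,u,t)$ is not covered, and in the general case one part of the law is obtained by a compactness argument.

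Section 2 states the problem, and Section 3 proves the criterion. Section 4 solves it in closed form for one unstable zero. Section 5 treats disturbances with unknown bound and shows that a decoupling assumption of Berger's type is then unavoidable. Section 6 considers plants with output nonlinearity.

*Notations.* The Euclidean norm is $|\cdot|$. The spaces $L^1$, $L^\infty$ and all integrals without limits are over $[0,\infty)$. A rational matrix is *stable* if it has no poles with $\operatorname{Re}s\ge0$. For a proper rational $G$, the response to a signal $\phi$ from zero initial state is $G\phi$.

## 2. Problem formulation

We study the plant
$$\dot x=Ax+Bu+Df,\qquad y=Lx,\qquad z=Cx. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ is the disturbance, $y\in\mathbb R^v$ is the restricted output and $z$ is the measurement. The matrices are known, and $C$ has full row rank. A pair $\omega=(x_0,f)$ with $x_0=x(0)$ is called a *scenario*. The designer knows only a set $\Omega$ that contains it.

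The output must belong to
$$\mathcal Y(t)=\{y:\ \underline g_i(t)<y_i<\overline g_i(t),\ i=1,\dots,v\}. \tag{2}$$
Put $c=(\overline g+\underline g)/2$, $w=(\overline g-\underline g)/2$ and
$$\mathcal Y_\theta(t)=\{y:\ |y_i-c_i(t)|\le\theta w_i(t),\ i=1,\dots,v\}.$$
As in Example 3 of Furtat (2019), let $\varepsilon_i=\ln\frac{y_i-\underline g_i}{\overline g_i-y_i}$. Then $\varepsilon$ is bounded exactly when $y(t)\in\mathcal Y_\theta(t)$ for all $t$ and some $\theta\in(0,1)$.

We use the following conditions:

- **(a)** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $L=L_0C$ for some $L_0$;
- **(b)** $\underline g_i,\overline g_i$ are bounded and uniformly continuous, and $\inf_t w_i(t)>0$;
- **(c)** $\Omega$ is a nonempty bounded subset of $\mathbb R^n\times L^\infty$, and the initial outputs $Lx_0$ lie in a compact subset of $\mathcal Y(0)$.

A *control law* is a nonanticipating map from $z$ to $u$ for which the closed loop has exactly one solution on every $[0,t]$, in every scenario. It need only be defined on the measurements that occur. The problem is *solvable* if some control law makes $x$, $u$ and $\varepsilon$ bounded, uniformly in $t\ge0$ and $\omega\in\Omega$.

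## 3. Main result

Write $\omega\sim_t\omega'$ if the two scenarios give the same $z$ on $[0,t]$ for $u=0$. By linearity, they then do so for every common input. Uniqueness of solutions implies that, under any control law, they have the same $u$, $z$ and $y$ on $[0,t]$.

A *test pair* consists of an absolutely continuous $p(t)\in\mathbb R^n$ and a function $\mu(t)\in\mathbb R^v$ with $p,\dot p,\mu\in L^1$. Put
$$\Delta(p,\mu)=\|\dot p+A^{\rm T}p+L^{\rm T}\mu\|_1+\|B^{\rm T}p\|_1,\qquad \langle p,\omega\rangle=p(0)^{\rm T}x_0+\int p^{\rm T}Df\,dt.$$
The pair is *adjoint* if $\Delta(p,\mu)=0$. Integrating $\frac d{dt}(p^{\rm T}x)$ along a trajectory with $|x|,|u|\le M$ gives
$$\Big|\int\mu^{\rm T}y\,dt-\langle p,\omega\rangle\Big|\le M\Delta(p,\mu). \tag{3}$$
For adjoint pairs the left side vanishes as soon as $x$ is bounded.

*Example 1.* The *zeros* of (1) are the points where $\begin{bmatrix}sI-A&-B\\L&0\end{bmatrix}$ falls below its normal rank. The plant is *right invertible* if this rank is $n+v$. In that case the Smith form shows that the adjoint pairs are sums of polynomials times $e^{-s_0t}$, where $s_0$ runs over the zeros with $\operatorname{Re}s_0>0$. They form a shift-invariant space whose dimension is the number of these *unstable* zeros, counted with multiplicity.

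Taking Laplace transforms shows that such a pair is determined by $p(0)$. By shift invariance, $\mu(t)=Rp(t)$ for a constant matrix $R$. For these pairs, (3) is the classical integral constraint (Middleton, 1991).

*Example 2.* For $\dot x_1=x_2$, $\dot x_2=u+f$, $y=x$, the adjoint pairs are $p=(\pi,0)$, $\mu=-(\dot\pi,\pi)$ with $\pi,\dot\pi\in L^1$. They express that the restrictions on position and velocity must be compatible.

For scenarios $\omega_1,\dots,\omega_N$, let $\mathcal P(t)$ be the partition of $\{1,\dots,N\}$ defined by $\sim_t$. It becomes finer with time, so it changes finitely often. For a class $S$ put $\mu_S=\sum_{j\in S}\mu_j$. Denote
$$H_\theta(t,\mu)=\max_{y\in\mathcal Y_\theta(t)}\mu^{\rm T}y=c(t)^{\rm T}\mu+\theta\sum_iw_i(t)|\mu_i|.$$

**Theorem 1.** *Let conditions (a)–(c) hold.*

1. *The problem is solvable if and only if there are $\theta\in(0,1)$ and $M\ge0$ such that*
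$$\sum_{j=1}^N\langle p_j,\omega_j\rangle\le\int\sum_{S\in\mathcal P(t)}H_\theta\big(t,\mu_S(t)\big)\,dt+M\sum_{j=1}^N\Delta(p_j,\mu_j) \tag{4}$$
*for all $N$, all $\omega_j\in\Omega$ and all test pairs $(p_j,\mu_j)$.*
2. *If the plant has no imaginary zeros, it suffices to have (4) for adjoint pairs, so that $M$ disappears.*
3. *Let $D=I$ and $\Omega=X_0\times\{f:\ f(t)\in W\}$, where $X_0$ and $W$ are convex and compact with nonempty interior. If the problem is solvable, then some law solves it under every sufficiently small bounded measurement noise.*

*Remark 1.* For $N=1$, (4) is an open-loop support function test in the spirit of Schmitendorf and Barmish (1980). Larger $N$ account for what the controller does not yet know. The idea of dualizing nonanticipativity comes from stochastic programming (Rockafellar and Wets, 1976).

*Remark 2.* The assumption in part 2 cannot be dropped. The plant $\dot x_1=x_2$, $\dot x_2=u$, $y=x_2$, $z=x$ has no nonzero adjoint pair, but $1<y<2$ forces $x_1\to\infty$.

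The proof uses two lemmas. The first selects a desired output, which may be discontinuous.

**Lemma 1.** *Let (4) hold for all test pairs, or for all adjoint pairs. Then there is a family $r^\omega\in L^\infty$, $\omega\in\Omega$, called a plan, such that*

- *(P1) $r^\omega(t)\in\mathcal Y_\theta(t)$ a.e.;*
- *(P2) $r^\omega=r^{\omega'}$ a.e. on $[0,t]$ whenever $\omega\sim_t\omega'$;*
- *(P3) $|\int\mu^{\rm T}r^\omega dt-\langle p,\omega\rangle|\le M\Delta(p,\mu)$ for all pairs of the same kind.*

*Proof.* Fix $\omega_1,\dots,\omega_N$. The tuples $r=(r_1,\dots,r_N)$ that satisfy (P1) and (P2) form a convex weak* compact set, which contains $(c,\dots,c)$. Consider
$$\Psi=\sum_j\Big[\int\mu_j^{\rm T}r_j\,dt+M\Delta(p_j,\mu_j)-\langle p_j,\omega_j\rangle\Big].$$
Its maximum in $r$ is attained when $r_j(t)$ has the components $c_i+\theta w_i\operatorname{sign}(\mu_S)_i$ for $j\in S\in\mathcal P(t)$. By (4) this maximum is nonnegative.

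The minimax theorem of Fan (1953) gives $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous on a compact convex set in one variable and convex in the other. Here $\Psi$ is affine and weak* continuous in $r$, and convex in the pairs. Hence one $r$ gives $\Psi\ge0$ for all pairs. Setting all pairs but one to zero and using both signs yields (P3).

The families satisfying (P1) form a compact set in the product of the weak* topologies. Conditions (P2) and (P3) define closed subsets, and we have shown that any finitely many of them intersect. Therefore all of them do. ∎

Choose $K$ and $J$ such that $A_K=A+BK$ and $A-JC$ are Hurwitz. Introduce the controller
$$\dot{\hat x}=A\hat x+Bu+J\nu,\quad \hat x(0)=0,\qquad \nu=z-C\hat x,\qquad u=K\hat x+\tilde u. \tag{5}$$
This is the usual Youla, or purified output, structure (Vidyasagar, 1985; Ben-Tal et al., 2006).

The error $\tilde x=x-\hat x$ satisfies $\dot{\tilde x}=(A-JC)\tilde x+Df$, $\tilde x(0)=x_0$. Thus $\tilde x=\tilde x^\omega$ and $\nu=\nu^\omega=C\tilde x^\omega$ do not depend on $\tilde u$. Moreover, $\nu^\omega=\nu^{\omega'}$ on $[0,t]$ if and only if $\omega\sim_t\omega'$, because the term $JC$ vanishes on a difference of trajectories lying in $\ker C$. We have
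$$y=y^0+G\tilde u,\qquad G=L(sI-A_K)^{-1}B,\qquad y^0=[L_0+L(sI-A_K)^{-1}J]\nu. \tag{6}$$
A bound on $\tilde u$ and on the scenario gives bounds on $x$ and $u$.

The stable proper rational functions form a Euclidean domain (Vidyasagar, 1985). Hence $G=U\operatorname{diag}(\Lambda,0)V$, where $U^{\pm1}$ and $V^{\pm1}$ are stable and proper, and $\Lambda$ is diagonal and nonsingular. Put
$$G^\#=V^{-1}\operatorname{diag}(\Lambda^{-1},0)U^{-1}.$$
Then $GG^\#G=G$, and both $GG^\#$ and $G^\#G$ are stable and proper. Fix $q\ge1$ such that $(s+1)^{-q}G^\#$ is strictly proper.

**Lemma 2.** *Let $\|\phi\|_\infty\le M_1$. Suppose that either*

- *$|\int\mu^{\rm T}\phi\,dt|\le M_1\Delta(p,\mu)$ for all test pairs, or*
- *the plant has no imaginary zeros and $\int\mu^{\rm T}\phi\,dt=0$ for all adjoint pairs.*

*Then $(GG^\#)\phi=\phi$. For every stable scalar $F$ of relative degree at least $q$, the signal $(FG^\#)\phi$ is bounded by $M_1$ times a constant independent of $\phi$.*

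*Proof.* For $\mu\in L^1$ put $p_\mu(t)=\int_t^\infty e^{A_K^{\rm T}(t'-t)}L^{\rm T}\mu(t')\,dt'$. Then $\dot p_\mu=-A_K^{\rm T}p_\mu-L^{\rm T}\mu$. Together with Fubini's theorem this gives
$$\Delta(p_\mu,\mu)\le(1+\|K\|)\|B^{\rm T}p_\mu\|_1,\qquad \int\mu^{\rm T}Gu_0\,dt=\int p_\mu^{\rm T}Bu_0\,dt\quad(u_0\in L^\infty). \tag{7}$$

In the first case, $B^{\rm T}p_\mu\mapsto\int\mu^{\rm T}\phi\,dt$ is a well-defined functional of norm at most $M_1(1+\|K\|)$ on a subspace of $L^1$. By the Hahn–Banach theorem it is represented by some $u_0\in L^\infty$ with this bound. By (7), $\phi=Gu_0$. Both claims follow, since $FG^\#G$ is stable.

In the second case $G^\#$ has no imaginary poles, because on the imaginary axis the matrix of Example 1 has rank $n+\operatorname{rank}\Lambda(s)$. Write $FG^\#=E_-+E_+$ with $E_-$ stable and $E_+=C_+(sI-A_+)^{-1}B_+$, where the realization is minimal and $-A_+$ is Hurwitz. The state of $E_+$ under the input $\phi$ is
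$$e^{A_+t}\ell(\phi)-\int_t^\infty e^{A_+(t-t')}B_+\phi(t')\,dt',\qquad \ell(\phi)=\int e^{-A_+t}B_+\phi\,dt. \tag{8}$$
The second term is $O(\|\phi\|_\infty)$. By observability, $E_+\phi$ is bounded if and only if $\ell(\phi)=0$.

The subspace $\mathcal E=\{\phi\in L^\infty:\ (GG^\#)\phi=\phi,\ \ell(\phi)=0\}$ is weak* closed. It contains $GL^\infty$, since $FG^\#G$ is stable. If $\mu\in L^1$ annihilates $GL^\infty$, then $(p_\mu,\mu)$ is adjoint by (7), so $\mu$ annihilates the given $\phi$. By the bipolar theorem, $\phi$ lies in the weak* closure of $GL^\infty$, hence in $\mathcal E$. Now (8) gives the bound. ∎

*Proof of Theorem 1. Necessity.* Let a law give $|x|,|u|\le M$ and $y\in\mathcal Y_\theta$, and let $y^j$ be the output in scenario $\omega_j$. The values $y^j(t)$ coincide within each class of $\mathcal P(t)$. Hence $\sum_j\mu_j^{\rm T}y^j\le\sum_SH_\theta(t,\mu_S)$. Integration and (3) give (4).

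*Sufficiency in parts 1 and 2.* Take a plan from Lemma 1. Then increase $\theta<1$, if needed, so that $Lx_0\in\mathcal Y_\theta(0)$ on $\Omega$. By (P2), $r=r^\omega$ is a nonanticipating function of $\nu$.

The signal $y^0$ is the output for $\tilde u=0$. So it is bounded and Lipschitz and satisfies (3), all uniformly on $\Omega$. By (P3), Lemma 2 applies to $r-y^0$ with a common $M_1$. For $h>0$ put
$$\tilde u^\omega=(F_hG^\#)(r-y^0),\qquad F_h=(1+hs)^{-q}. \tag{9}$$
For fixed $h$ these inputs are uniformly bounded, and $G\tilde u^\omega=F_h(r-y^0)$.

The impulse response $\kappa_h$ of $F_h$ is a probability density with mean $qh$. For negative times, extend $r$ and $y^0$ by $Lx_0$, and extend $c$ and $w$ by their values at zero. Then
$$(y^0+G\tilde u^\omega)(t)=\int\kappa_h(t')r(t-t')\,dt'+\int\kappa_h(t')\big[y^0(t)-y^0(t-t')\big]dt'. \tag{10}$$
The last term is $O(h)$. By (P1) and (b), the $i$th component of the first term is within $\theta w_i(t)+o(1)$ of $c_i(t)$ as $h\to0$, uniformly in $t$ and $\omega$. Since $\inf w_i>0$, we can fix $h$ so that (10) lies in $\mathcal Y_{\theta'}(t)$ for some $\theta'<1$.

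Finally, use $\tilde u(t)=\tilde u^\omega(t-\tau)$ in (5), with $\tilde u=0$ on $[0,\tau)$. Because of the delay, the controller equations determine $u$ from $z$ step by step. The signals $G\tilde u^\omega$ are uniformly Lipschitz, so the delay changes $y$ by $O(\tau)$. For small $\tau$ the problem is solved.

*Part 3.* Keep $h$ fixed, and choose a scenario $\omega_*=(x_*,f_*)$ with $x_*\in\operatorname{int}X_0$ and a constant $f_*\in\operatorname{int}W$. For small $\lambda>0$ let $\tau=\lambda^2$, and let the noise be bounded by $\lambda^4$. The controller now obtains $\nu=\nu^\omega+\zeta$ with $\zeta=O(\lambda^4)$. Also $y=y^0+G\tilde u+O(\lambda^4)$, where $y^0$ is the noise-free signal. With a right inverse $C^+$ of $C$, put
$$\xi(t)=\frac{1-\lambda}\tau\int_t^{t+\tau}(\tilde x^\omega+C^+\zeta)\,dt'+\lambda\tilde x^{\omega_*}(t).$$
Then
$$\xi(0)=(1-\lambda)x_0+\lambda x_*+O(\lambda^2),\qquad \dot\xi-(A-JC)\xi=\frac{1-\lambda}\tau\int_t^{t+\tau}f\,dt'+\lambda f_*+O(\lambda^2).$$
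For small $\lambda$ these belong to $X_0$ and $W$ by convexity. So $\xi=\tilde x^{\omega'}$ for some $\omega'\in\Omega$.

The value $\nu^{\omega'}(t)=C\xi(t)$ is known at time $t+\tau$, so we may apply $\tilde u(t)=\tilde u^{\omega'}(t-\tau)$. Since $\nu^{\omega'}-\nu^\omega=O(\lambda)$, the output differs by $O(\lambda)$ from the signal (10) for $\omega'$. This proves part 3. ∎

*Remark 3.* Without imaginary zeros, little is lost by asking for uniform bounds. A law that merely keeps $x$ bounded and $y\in\mathcal Y$ in each scenario gives (4) for adjoint pairs with $\theta=1$. The problem is then solvable once $w$ is multiplied by any factor greater than one.

*Remark 4.* For non-minimum phase plants the filter in (9) is unstable, and its output is bounded because of (P3). The same holds for the filters in Sections 5 and 6. Part 3 allows errors in the measurements, but the computations of the controller are assumed exact.

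## 4. Control of plants with one unstable zero

Let (1) be right invertible, with no imaginary zeros and exactly one unstable zero $\sigma>0$, counted with multiplicity. The adjoint pairs are the multiples of $e^{-\sigma t}(a,b)$, where
$$a^{\rm T}(\sigma I-A)=b^{\rm T}L,\qquad a^{\rm T}B=0.$$
Stabilizability implies $b\ne0$. Denote
$$\Xi(\omega)=a^{\rm T}x_0+\int e^{-\sigma t}(a^{\rm T}Df-b^{\rm T}c)\,dt,\qquad \rho(t)=\int_t^\infty e^{-\sigma t'}\sum_i|b_i|w_i(t')\,dt'.$$

**Theorem 2.** *Let conditions (a)–(c) hold for such a plant. The problem is solvable if and only if there is $\theta\in(0,1)$ such that, for all $\omega,\omega'\in\Omega$ and $t\ge0$,*
$$|\Xi(\omega)|\le\theta\rho(0),\qquad |\Xi(\omega)-\Xi(\omega')|\le2\theta\rho(t)\ \text{ if }\omega\sim_t\omega'. \tag{11}$$
*In this case the law in the proof of Theorem 1 can be used with the plan*
$$r_i=c_i+w_i\operatorname{sign}(b_i)\Big(\frac{\dot\beta}{|\dot\rho|}-\theta\Big),\qquad \beta(t)=\max\Big\{-\theta\rho(0),\ \sup_{0\le t'\le t}\big[\overline\Xi(t')-2\theta\rho(t')\big]\Big\}, \tag{12}$$
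*where $\overline\Xi(t)=\sup\{\Xi(\omega'):\ \omega'\in\Omega,\ \omega'\sim_t\omega\}$.*

*Remark 5.* Thus families of two scenarios suffice in (4). Formula (12) adapts the Lipschitz extension formula of McShane (1934) to the tree of measurement histories.

*Proof.* By (3), every bounded trajectory satisfies $\int e^{-\sigma t}b^{\rm T}(y-c)\,dt=\Xi(\omega)$. If $y\in\mathcal Y_\theta$, this gives the first inequality in (11). Subtracting the identities for two scenarios whose outputs agree on $[0,t]$ gives the second.

Conversely, let (11) hold. Since $\overline\Xi$ is nonincreasing,
$$0\le\beta(t_2)-\beta(t_1)\le2\theta\big(\rho(t_1)-\rho(t_2)\big)\qquad\text{for }t_1<t_2.$$
Hence $\beta$ is Lipschitz and $0\le\dot\beta\le2\theta|\dot\rho|$, which gives (P1). Property (P2) holds by construction.

From (11) we get $\beta(0)=-\theta\rho(0)$ and $\Xi(\omega)-2\theta\rho(t)\le\beta(t)\le\Xi(\omega)$. Therefore
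$$\int e^{-\sigma t}b^{\rm T}(r-c)\,dt=\int(\dot\beta+\theta\dot\rho)\,dt=\Xi(\omega).$$
This is (P3) for adjoint pairs, so the sufficiency proof of Theorem 1 applies. ∎

*Example 3.* Consider the unstable non-minimum phase plant
$$\dot x_1=x_1-y+f_1,\qquad \dot y=x_1+u+f_2, \tag{13}$$
with $|x_1(0)|\le d_0$, $y(0)=0$, $|f_i|\le d_i$ and $d_1>0$. We require
$$|y(t)|<(g_0-g_\infty)e^{-\alpha t}+g_\infty,\qquad g_0\ge g_\infty>0,\quad\alpha>0.$$
Here $\sigma=1$, $\Xi=x_1(0)+\int e^{-t}f_1\,dt$ and $e^t\rho(t)=g_\infty+\frac{g_0-g_\infty}{1+\alpha}e^{-\alpha t}$.

Let $z=y$ and $t>0$. Two scenarios satisfy $\omega\sim_t\omega'$ when their difference in $f_2$ cancels their difference in $x_1$ on $[0,t]$. The largest possible difference in $x_1(t)$ is then $2\min\{d_2,(d_0+d_1)e^t-d_1\}$. So the largest difference in $\Xi$ is $2e^{-t}\min\{d_1+d_2,(d_0+d_1)e^t\}$. By Theorem 2, output feedback solves the problem if and only if
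$$g_\infty>d_1+d_2,\qquad g_\infty+\frac{g_0-g_\infty}{1+\alpha}>d_0+d_1. \tag{14}$$
For state feedback the largest difference in $\Xi$ is $2d_1e^{-t}$, and the first inequality becomes $g_\infty>d_1$.

## 5. Control under disturbances with unknown bound

In Furtat (2019) the bound on $f$ is not known. We now treat this case. Let $X_0$ be a nonempty compact set with $LX_0\subset\mathcal Y(0)$, and put $\Omega_d=X_0\times\{f:\ \|f\|_\infty\le d\}$. Let $\mathcal V$ be the largest subspace of $\ker C$ with $A\mathcal V\subset\mathcal V+\operatorname{im}D$. For any $t>0$, it consists of the initial states from which some $f$ keeps $z=0$ on $[0,t]$ with $u=0$.

**Theorem 3.** *Let conditions (a), (b) hold, and let the plant have no imaginary zeros. The following statements are equivalent.*

1. *For each $d\ge0$ the problem is solvable on $\Omega_d$.*
2. *One control law solves it on every $\Omega_d$, with a bound on $\varepsilon$ that does not depend on $d$.*
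3. *There is $\theta\in(0,1)$ such that, for all adjoint pairs and all $x_0,x_0'\in X_0$,*
$$D^{\rm T}p\equiv0,\qquad p(0)^{\rm T}(x_0-x_0')=0\ \text{ if }x_0-x_0'\in\mathcal V,\qquad p(0)^{\rm T}x_0\le\int H_\theta(t,\mu)\,dt. \tag{15}$$

*Remark 6.* For right invertible plants, (15) involves a finite-dimensional space of pairs. It is void if the plant is also minimum phase. The first condition is of almost disturbance decoupling type (Weiland and Willems, 1989). The smoother (16) below applies the change of coordinates of Furtat (2019) to an integrator, and cascades it as in Berger and Reis (2018).

*Proof.* Clearly 2 implies 1.

*1 implies 3.* By (3) and (b), $\langle p,\omega\rangle$ is bounded over all $f\in L^\infty$ for each adjoint pair. Hence $D^{\rm T}p\equiv0$.

Let $x_0-x_0'\in\mathcal V$. For every $t$ there is a bounded $f'$ with $(x_0,0)\sim_t(x_0',f')$. Apply the law for $d=\|f'\|_\infty$ to both scenarios and subtract the identities (3). This gives $|p(0)^{\rm T}(x_0-x_0')|\le2\|w\|_\infty\int_t^\infty|\mu|\,dt'$, which tends to zero.

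The last condition in (15) is (4) for $N=1$ and $d=0$.

*3 implies 2.* We use the controller (5). Put $\chi_0=y^0-y(0)$ and define, componentwise,
$$\dot\chi_i=\ln\frac{\delta+\chi_{i-1}-\chi_i}{\delta-\chi_{i-1}+\chi_i},\qquad \chi_i(0)=0,\qquad i=1,\dots,q. \tag{16}$$
On $\Omega_d$ the components of $\dot\chi_0$ are bounded by some $M_d$. Suppose those of $\dot\chi_{i-1}$ are as well. A component of $\chi_{i-1}-\chi_i$ decreases in modulus whenever the corresponding logarithm exceeds $M_d$ in modulus. So the components of $\dot\chi_i$ are also bounded by $M_d$. By induction, the components of all the differences stay in a compact subset of $(-\delta,\delta)$.

The first $q$ derivatives of $\chi_q$ are smooth functions of these differences. They are therefore bounded, and they vanish at $t=0$.

Choose $T=1-(s+1)^{-q}\pi\big(\frac1{s+1}\big)$, where $\pi$ is a real polynomial such that $TG^\#$ is stable. It exists by Hermite interpolation at the unstable poles of $G^\#$. Define
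$$\mathcal N(y^0)=\frac{TG^\#}{(s+1)^q}\Big(1+\frac d{dt}\Big)^q\chi_q+\big((1-T)G^\#\big)\chi_0.$$
This operator is realized by a locally Lipschitz differential equation, and its first term is uniformly bounded on each $\Omega_d$.

Fix one point $\bar x_0\in X_0$ in each coset of $\mathcal V$ that meets $X_0$. A bar will mark signals of the scenario $(\bar x_0,0)$. For this single scenario, the last condition in (15) is (4) for adjoint pairs. So (9) gives an input $\bar u$ with $\bar y^0+G\bar u\in\mathcal Y_{\theta'}$. Both $\theta'<1$ and the bound on $\bar u$ can be taken independent of $\bar x_0$.

For any $\tau\in(0,1)$, the signal $\nu$ on $[0,\tau]$ determines the coset of $x_0$, and hence the point $\bar x_0$ with $x_0-\bar x_0\in\mathcal V$. Apply
$$\tilde u=-\mathcal N(y^0)+\mathbf 1_{t\ge\tau}\big[\mathcal N(\bar y^0)+\bar u\big]. \tag{17}$$

Put $\phi=y^0-\bar y^0$. Since $Lx_0=L\bar x_0$, also $\phi=\chi_0-\bar\chi_0$. By (3) and the first two conditions in (15), $\int\mu^{\rm T}\phi\,dt=0$ for all adjoint pairs. Lemma 2 with $F=1-T$ shows that $\mathcal N(y^0)-\mathcal N(\bar y^0)$ is uniformly bounded on each $\Omega_d$, and that
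$$G\big[\mathcal N(y^0)-\mathcal N(\bar y^0)\big]=\phi+(TGG^\#)(\chi_q-\bar\chi_q-\phi).$$
The components of $\chi_q-\bar\chi_q-\phi$ are at most $2q\delta$ in modulus, and $TGG^\#$ is stable and proper.

For fixed $\delta$, the bracket in (17) is bounded on $[0,1]$ uniformly in $\bar x_0$. Hence $\tilde u$ is uniformly bounded on each $\Omega_d$, and
$$y=\bar y^0+G\bar u+O(\delta)+O(\tau),$$
with constants independent of $f$. Choosing first $\delta$ and then $\tau$ small proves statement 2. ∎

*Example 4.* In (13) we have $p=e^{-t}(1,0)$. If the bound on $f_1$ is unknown, no law exists. Now let $f_1=0$, with the bound on $f_2$ unknown. For state feedback $\mathcal V=0$, and a law exists exactly when $d_0<g_\infty+\frac{g_0-g_\infty}{1+\alpha}$. For output feedback $\mathcal V$ is the $x_1$-axis, and no law exists if $d_0>0$.

## 6. Control of plants with output nonlinearity

Now take the plant
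$$\dot x=Ax+\varphi(y)+Bu+f,\qquad y=Lx,\qquad z=Cx, \tag{18}$$
where $\varphi$ is known and locally Lipschitz. No sector or growth condition is imposed. The relation $\sim_t$ and the adjoint pairs are those of the linear part, with $D=I$.

Let $\Omega^\delta=\{(x_0,f+d):\ (x_0,f)\in\Omega,\ \|d\|_\infty\le\delta\}$. The problem is *robustly solvable* if it is solvable on $\Omega^\delta$ for some $\delta>0$. Put $p_S=\sum_{j\in S}p_j$.

**Theorem 4.** *Let conditions (a)–(c) hold, and let the linear part of (18) be right invertible with no imaginary zeros. The problem is robustly solvable if and only if there are $\delta>0$ and $\theta\in(0,1)$ such that*
$$\sum_{j=1}^N\langle p_j,\omega_j\rangle\le\int\sum_{S\in\mathcal P(t)}\max_{y\in\mathcal Y_\theta(t)}\big[\mu_S(t)^{\rm T}y-p_S(t)^{\rm T}\varphi(y)\big]dt \tag{19}$$
*for all $N$, all $\omega_j\in\Omega^\delta$ and all adjoint pairs $(p_j,\mu_j)$.*

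*Proof.* Since $\varphi(y)$ is a function of the measurement, scenarios with $\omega\sim_t\omega'$ again have equal closed-loop outputs on $[0,t]$. For bounded trajectories and adjoint pairs, (3) becomes
$$\int\big(\mu^{\rm T}y-p^{\rm T}\varphi(y)\big)dt=\langle p,\omega\rangle. \tag{20}$$
Necessity follows as in Theorem 1.

For sufficiency we realize a relaxed plan by chattering (Warga, 1972) and feed the resulting error back to the plan as a fictitious disturbance. Increase $\theta$ so that $Lx_0\in\mathcal Y_\theta(0)$. Change $\varphi$ outside a ball containing all $\mathcal Y(t)$ so that it is bounded and globally Lipschitz. This is harmless, since $y$ will stay in $\mathcal Y$.

*Step 1: the plan.* Let $\Gamma(t)=\operatorname{conv}\{(y,\varphi(y)):\ y\in\mathcal Y_\theta(t)\}$. These compact sets are uniformly bounded and depend uniformly continuously on $t$. The maximum in (19) is the support function of $\Gamma(t)$ at $(\mu_S,-p_S)$, and it is attained by a measurable selection. Hence the proof of Lemma 1 gives $(r,\psi)^{\omega'}(t)\in\Gamma(t)$, $\omega'\in\Omega^\delta$, satisfying (P2) and
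$$\int(\mu^{\rm T}r-p^{\rm T}\psi)\,dt=\langle p,\omega'\rangle\quad\text{for all adjoint pairs}. \tag{21}$$

*Step 2: the law.* Let the true scenario be $\omega=(x_0,f)\in\Omega^{\delta/2}$. Add $\varphi(y)$ to the observer in (5), and add $L(sI-A_K)^{-1}\varphi(y)$ to $y^0$. Then $\nu=\nu^\omega$ and $y=y^0+G\tilde u$ as before. The signal $y^0$ is the output of a uniformly bounded trajectory of the linear plant with disturbance $f+\varphi(y)$, so it is uniformly Lipschitz.

Divide time into cells $[j\tau,(j+1)\tau)$, put $h=\tau^2$, and apply
$$\tilde u=(F_hG^\#)(\bar r-y^0),$$
with $\bar r$ defined below. With $R$ from Example 1 and $\bar A=A+R^{\rm T}L$, set
$$\xi=R^{\rm T}(y-r)-(\varphi(y)-\psi),\qquad \dot\zeta=-\zeta+\xi,\qquad d(t)=-e^{\bar A\tau}(\bar A+I)\zeta(t-\tau), \tag{22}$$
where $\zeta=0$ for $t\le0$. Here $(r,\psi)$ is the plan for $\omega'=(x_0,f+d)$. It is available to the controller, because $\nu^{\omega'}=\nu+C(sI-A+JC)^{-1}d$.

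On the first cell let $\bar r=y(0)$. For $j\ge1$, take the point of $\Gamma(j\tau)$ nearest to the mean of $(r,\psi)$ over cell $j-1$. By Carathéodory's theorem it is a convex combination of $n+v+1$ points $(y^l,\varphi(y^l))$ with $y^l\in\mathcal Y_\theta(j\tau)$, chosen by a fixed rule. On cell $j$, let $\bar r$ take the values $y^l$ in turn, for the corresponding fractions of time.

On each cell, $\bar r$ and $d$ depend only on earlier cells. By (P2), the plan up to a given time does not depend on the later values of $d$. Thus the construction proceeds cell by cell as long as $|d|\le\delta/2$.

*Step 3: estimates.* All estimates below are as $\tau\to0$. They are uniform in $\omega$ and on the interval where the construction is defined.

Right invertibility gives $GG^\#=I$, so $y$ is given by (10) with $\bar r$ in place of $r$. Therefore $y(t)\in\mathcal Y_{\theta'}(t)$ with $\theta'<1$ for small $\tau$.

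The signal $\bar r$ has at most $n+v+1$ jumps per cell. So the integral of $|\bar r(t)-\bar r(t-t')|$ over a cell is $O(t')$. By (10), the integral of $|y-\bar r|$ over a cell is $O(\tau^2)$.

The integral of $(\bar r,\varphi(\bar r))$ over a cell equals that of $(r,\psi)$ over the preceding cell, up to $o(\tau)$. Summing over cells shows that the integral of $\xi$ over any interval of length at most one is $o(1)$. Integration by parts in $\zeta(t)=\int_0^te^{t'-t}\xi(t')\,dt'$ then gives $\zeta=o(1)$. For small $\tau$ we get $|d|\le\delta/2$ on the next cell, so the construction continues for all time.

*Step 4: boundedness.* Every adjoint pair satisfies $\mu=Rp$ and $\dot p=-\bar A^{\rm T}p$. Hence $p(t)^{\rm T}=p(t+\tau)^{\rm T}e^{\bar A\tau}$, and
$$\int p^{\rm T}\xi\,dt=\int p^{\rm T}(\bar A+I)\zeta\,dt=-\int p^{\rm T}d\,dt.$$
Adding this to (21) shows that the actual output satisfies (20). On the other hand, (3) applied to $y^0$ gives
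$$\int\mu^{\rm T}y^0dt=\langle p,\omega\rangle+\int p^{\rm T}\varphi(y)\,dt.$$
So every adjoint $\mu$ annihilates $y-y^0=F_h(\bar r-y^0)$.

The adjoint $\mu$ are exponential polynomials, and their space is closed under differentiation. Replacing $\mu$ by $(1-h\frac d{dt})^q\mu$ and integrating by parts shows that $\mu$ annihilates $\bar r-y^0$ as well. By Lemma 2, $\tilde u$ is uniformly bounded, and so are $x$ and $u$. The problem is solved on $\Omega^{\delta/2}$. ∎

*Example 5.* In Example 3 replace the first equation by $\dot x_1=x_1-\sin y+f_1$, take $z=y$, and require $|y|<\gamma$. Then $\varphi(y)=(y-\sin y,\,0)$, and the maximum in (19) is $|\mu_S|\sin\min\{\theta\gamma,\pi/2\}$. So (19) is the criterion for (13) with a constant bound. By (14), the problem is robustly solvable if and only if
$$d_1+\max\{d_0,d_2\}<\sin\min\{\gamma,\pi/2\}.$$
In particular, widening the restriction beyond $\pi/2$ does not help.

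## 7. Conclusion

The change of coordinates method presupposes a control law that bounds the state and the transformed output. For known linear plants under conditions (a)–(c), inequalities (4) are necessary and sufficient for such a law to exist.

For plants without imaginary zeros, three further results were obtained. The criterion has a closed form for right invertible plants with one unstable zero. If every disturbance level can be handled separately, then one law handles all levels. The criterion also extends to robust solvability for right invertible plants with a known output nonlinearity.

An efficient computation of the plan for several unstable zeros remains open, as do restrictions whose width tends to zero.

## References

Bechlioulis, C.P. and Rovithakis, G.A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Autom. Control*, 53, 2090–2099.

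Ben-Tal, A., Boyd, S., and Nemirovski, A. (2006). Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Math. Program.*, 107, 63–89.

Berger, T. (2020). Tracking with prescribed performance for linear non-minimum phase systems. *Automatica*, 115, 108909.

Berger, T., Ilchmann, A., and Ryan, E.P. (2021). Funnel control of nonlinear systems. *Math. Control Signals Syst.*, 33, 151–194.

Berger, T. and Reis, T. (2018). The funnel pre-compensator. *Int. J. Robust Nonlinear Control*, 28, 4747–4771.

Bertsekas, D.P. and Rhodes, I.B. (1971). On the minimax reachability of target sets and target tubes. *Automatica*, 7, 233–247.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 42–47.

Furtat, I. (2019). Feedback control of dynamical systems with given restrictions on output signal. arXiv:1912.08269.

Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.*, 7, 471–493.

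Lanza, L. (2022). Output feedback control with prescribed performance via funnel pre-compensator. arXiv:2202.06791.

McShane, E.J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 837–842.

Middleton, R.H. (1991). Trade-offs in linear control system design. *Automatica*, 27, 281–292.

Miller, D.E. and Davison, E.J. (1991). An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control*, 36, 68–81.

Rockafellar, R.T. and Wets, R.J.-B. (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Program. Study*, 6, 170–187.

Saberi, A., Han, J., and Stoorvogel, A.A. (2002). Constrained stabilization problems for linear plants. *Automatica*, 38, 639–654.

Schaa, J. and Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.

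Schmitendorf, W.E. and Barmish, B.R. (1980). Null controllability of linear systems with constrained controls. *SIAM J. Control Optim.*, 18, 327–345.

Shamma, J.S. and Tu, K.-Y. (1999). Set-valued observers and optimal disturbance rejection. *IEEE Trans. Autom. Control*, 44, 253–264.

Stoorvogel, A.A., Saberi, A., and Shi, G. (2004). Properties of recoverable region and semi-global stabilization in recoverable region for linear systems subject to constraints. *Automatica*, 40, 1481–1494.

Vidyasagar, M. (1985). *Control System Synthesis: A Factorization Approach*. MIT Press.

Warga, J. (1972). *Optimal Control of Differential and Functional Equations*. Academic Press.

Weiland, S. and Willems, J.C. (1989). Almost disturbance decoupling with internal stability. *IEEE Trans. Autom. Control*, 34, 277–286.

Yoon, J., Hussain, H., and Annaswamy, A.M. (2026). Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I. arXiv:2610.02151.
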